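# APPROXIMATE UNIVERSALITY OF ERROR EXPONENTS AND FAILURE OF THE CHERNOFF LOWER BOUND FOR QUANTUM EQUILIBRIUM STATES

Claude

*Autonomous unpublished manuscript*

We study tests between two equilibrium (KMS) states of quantum spins on $\mathbb Z^d$, $d\ge2$, based on the spins in a large cube. We show that the error exponents of such a problem can be prescribed, up to a common scale factor and with any fixed accuracy. They can copy those of any sequence of classical testing problems on a finite set in which each hypothesis has its own typical outcome and the exponents are bounded, efficiently computable and regular in the side length. The two Hamiltonians are translation invariant and of finite range, have arbitrarily weak couplings, and differ only in a strong one-site field. Each has a unique KMS state, with exponentially decaying correlations.

It follows that the Chernoff lower bound of Nussbaum and Szkoła, valid for product states and for finite-range spin chains, fails in every dimension $d\ge2$, by factors arbitrarily close to the a priori limit 2. Moreover, the error exponent need not converge, no algorithm approximates it within a constant factor, and every bounded nonincreasing trade-off curve occurs approximately.

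**1. Introduction.** When one of two probability laws has to be selected on the basis of $n$ independent observations, the least average probability of error decays exponentially in $n$. Chernoff [4] identified the exponent as $-\log\inf_s\sum_x p_0^{1-s}(x)p_1^s(x)$. The same sums determine the trade-off between the exponents of the two kinds of error, which is a convex curve.

For $n$ copies of a quantum state, the sums are replaced by $\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]$. Nussbaum and Szkoła [14] proved the lower bound on the error probability, by associating two classical distributions with any two density matrices. Audenaert et al. [1] showed that the bound is attained.

Both proofs begin with inequalities that make no use of independence. One may therefore expect a Chernoff theorem for interacting systems in thermal equilibrium, with the volume in place of $n$. For classical translation invariant finite-range interactions such a theorem holds in every dimension and at every temperature, as a consequence of the large deviation principle for the empirical field [6]. Hiai, Mosonyi and Ogawa [8, 9] proved it for finite-range quantum spin chains. It is also known for quasi-free fermions, under mild conditions [13]. In their work on multiple hypotheses on a chain, Nussbaum and Szkoła [15] take the binary theorem as an assumption.

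The proof for chains rests on bounds that compare the state of a region with a local Gibbs state, or with a product over subregions. In higher dimensions such bounds are available at high temperature, and their general validity was left open in [11, 16]. Pettinari [17] has recently disproved this *weak Gibbs property* on $\mathbb Z^2$. Wesle [21] has constructed a unique KMS state for which even the thermodynamic formula for the relative entropy density fails. These are the closest results known to us. They rule out the existing method, but neither statement compares the optimal error probability with the Chernoff distance of the states actually observed.

Our main result, stated in Section 2, is a kind of converse to the reduction in [14]. That reduction turns a quantum testing problem into a classical one. We show that a very general sequence of classical problems, with no product structure, can be approximately reproduced on the exponential scale by two quantum equilibrium states. For example, a cube of $L^d$ weakly coupled spins can behave like one toss of an extremely biased coin. The optimal error exponent is then almost twice the Chernoff distance for all large $L$.

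The proof is given in Section 3, with three auxiliary lemmas deferred to the Appendix. It uses several existing ideas. Bouch [2] discovered that imaginary-time evolution can spread through a large lattice tree at a cost only exponential in its size. Our transition rules are kinetic constraints in the style of the East model [10]. Encoding computations in tilings [19], and tilings in Hamiltonians [5, 7], is well established, and the uniqueness argument adapts that of van den Berg [20]. We combine these into a quantum transition which is possible only if a macroscopic pattern has no defect at all. The part of the pattern that determines the probability of the transition lies outside the observed cube.

**2. Mathematical setting and main results.** Each site of $\mathbb Z^d$ carries a copy of a finite-dimensional Hilbert space. An interaction $\Phi$ assigns a self-adjoint operator $\Phi(X)$, acting on $X$, to each finite set $X$. All our interactions are translation invariant and of finite range, and the inverse temperature is 1. The *local Gibbs state* on a finite set $\Lambda$ is $e^{-H_\Lambda}/\operatorname{Tr}e^{-H_\Lambda}$, where $H_\Lambda=\sum_{X\subset\Lambda}\Phi(X)$. The equilibrium states of the infinite system are its *KMS states*. At least one exists, and every limit point of local Gibbs states is one [3].

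Let $\rho_{0,L},\rho_{1,L}$ be density matrices on $\Lambda_L=\{1,\dots,L\}^d$. A test is an operator $0\le r\le\mathbf 1$, with error probabilities $\operatorname{Tr}[\rho_{0,L}r]$ and $\operatorname{Tr}[\rho_{1,L}(\mathbf 1-r)]$. Let $\operatorname{Err}_L$ be the least possible average of these two, and put

$$\hat A_L(s)=\operatorname{Tr}[\rho_{0,L}^{1-s}\rho_{1,L}^s],\qquad e_L=-\frac{\log\operatorname{Err}_L}{L^d},\qquad \xi_L=-\frac{\log\inf_{0\le s\le1}\hat A_L(s)}{L^d}.$$

The Chernoff theorem would assert that the error exponent $e_L$ and the Chernoff distance per site $\xi_L$ have a common limit.

We recall inequality (10) of [14]. Let $\sigma_0=\sum_j\lambda_j|u_j\rangle\langle u_j|$ and $\sigma_1=\sum_k\mu_k|v_k\rangle\langle v_k|$ be spectral decompositions of two density matrices. Then every test satisfies

$$\operatorname{Tr}[\sigma_0r]+\operatorname{Tr}[\sigma_1(\mathbf 1-r)]\ \ge\ \tfrac12\sum_{j,k}\min(\lambda_j,\mu_k)\,|\langle u_j|v_k\rangle|^2\ \ge\ \tfrac12\operatorname{Tr}[\sigma_0\sigma_1].\tag{1}$$

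It is stated there for projections, at which the left side is minimized. By the Cauchy–Schwarz inequality, the middle term is at least $\frac14(\operatorname{Tr}[\sigma_0^{1/2}\sigma_1^{1/2}])^2$. Together with the bound $\operatorname{Err}_L\le\frac12\hat A_L(s)$ of [1], this gives, for arbitrary states,

$$\xi_L\le e_L\le2\xi_L+L^{-d}\log8.\tag{2}$$

We now describe the behavior to be prescribed. A function $a:\mathbb N\to[0,1]$ is a *profile* if, for each $\varepsilon>0$, there is a function $q$ with $a\le q\le a+\varepsilon$ which takes finitely many rational values in $[0,1]$ and is computable in time polynomial in $\log L$. A profile is *regular* if, for each $\varepsilon>0$, there is $\gamma>0$ such that for all large $L$

$$\ell^da(\ell)\ge L^d(a(L)-\varepsilon)\qquad\text{whenever }\ell\ge(1-\gamma)L.\tag{3}$$

This holds if $L^da(L)$ is nondecreasing and $a$ is uniformly continuous as a function of $\log L$. Some monotonicity is unavoidable for restrictions of fixed states, since a larger cube contains more information.

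A *target* consists of a finite set $\mathcal X$ containing $0$ and $1$, and of profiles $a_{i,x}$, for $i\in\{0,1\}$ and $x\in\mathcal X$, with $a_{0,0}=a_{1,1}=0$. It describes one classical observation which, under hypothesis $i$, equals $x$ with probability about $\exp(-\kappa a_{i,x}(L)L^d)$. We say that the states $\rho_{i,L}$ *realize the target at scale $\kappa$ with accuracy $\varepsilon$* if the following hold for all large $L$.

(a) There is a measurement $\{M_x\}_{x\in\mathcal X}$ such that, for all $i$ and $x$,
$$\operatorname{Tr}[\rho_{i,L}M_x]\le e^{-\kappa(a_{i,x}(L)-\varepsilon)L^d}.$$

(b) For every test $r$ and every $x\in\mathcal X$,
$$\operatorname{Tr}[\rho_{0,L}r]\ge e^{-\kappa(a_{0,x}(L)+\varepsilon)L^d}\quad\text{or}\quad\operatorname{Tr}[\rho_{1,L}(\mathbf 1-r)]\ge e^{-\kappa(a_{1,x}(L)+\varepsilon)L^d}.$$

(c) For every $s\in[0,1]$,
$$\Big|\frac{\log\hat A_L(s)}{\kappa L^d}+\min_x\big((1-s)a_{0,x}(L)+s\,a_{1,x}(L)\big)\Big|\le\varepsilon.$$

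By (a), the classical observation can be extracted from the spins. By (b), every quantum test must err on each outcome under one of the hypotheses, just as a classical test must.

THEOREM 2.1 (Approximate universality). *Let $d\ge2$, let a target with regular profiles be given, and let $\varepsilon,J\in(0,1]$. There exist a finite-dimensional one-site space and a self-adjoint operator $U$, acting on a site and its $2d$ neighbors, with $\|U\|\le J$, such that the following holds. For every sufficiently large $\kappa$ there are one-site operators $V^{(0)},V^{(1)}$ for which each Hamiltonian*

$$H^{(i)}=\sum_{z\in\mathbb Z^d}\big(V^{(i)}_z+U_z\big),\qquad i=0,1,\tag{4}$$

*has a unique KMS state $\omega_i$. These states are translation invariant and have exponentially decaying correlations. Their restrictions to $\Lambda_L$ realize the target at scale $\kappa$ with accuracy $\varepsilon$.*

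Here the subscript $z$ denotes translation. The measurement in (a) will read each site in a fixed basis, whereas (b) covers all collective tests. For local Gibbs states, regularity can be dropped.

THEOREM 2.2. *Let $d\ge2$, let any target be given, and let $\varepsilon>0$. For every sufficiently large $\kappa$ there are two translation invariant finite-range interactions whose local Gibbs states on $\Lambda_L$ realize the target at scale $\kappa$ with accuracy $\varepsilon$.*

COROLLARY 2.3. *Let $d\ge2$. Consider pairs of Hamiltonians of the form (4) with unique, exponentially clustering KMS states, observed on $\Lambda_L$.*

(i) *For every $t\in[1,2]$ and $\varepsilon>0$, there is a pair with $|e_L/\xi_L-t|\le\varepsilon$ for all large $L$, and with $\liminf\xi_L>0$.*

(ii) *For every $R>1$, there is a pair with $\limsup e_L>R\liminf e_L>0$, and likewise for $\xi_L$.*

(iii) *For every nonincreasing $f:[0,1]\to[0,1]$ and $\varepsilon\in(0,\frac12)$, there are a pair and a number $\kappa$ such that*
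$$\beta_L(u):=-\frac1{\kappa L^d}\log\min\big\{\operatorname{Tr}[\rho_{1,L}(\mathbf 1-r)]:\operatorname{Tr}[\rho_{0,L}r]\le e^{-\kappa uL^d}\big\}$$
*satisfies $f(u+\varepsilon)-\varepsilon\le\beta_L(u)\le f(u-\varepsilon)+\varepsilon$ for all large $L$ and all $u\in[\varepsilon,1-\varepsilon]$.*

(iv) *For no $R>1$ is there an algorithm which, given any such pair with rational matrix entries, returns $\liminf e_L$ within a factor $R$.*

By (i), the elementary bounds (2) are the best linear relation between $e_L$ and $\xi_L$ for equilibrium states in $d\ge2$. The lower bound of [14] cannot be recovered by passing to a subsequence of cubes.

Our examples have large one-site dimension and strong fields, and they depend on the exact vanishing of certain matrix elements. We make no claim about generic interactions or periodic boundary conditions. Because the accuracy is positive, the theorems do not determine the Stein exponent.

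**3. Proof of the main theorem.** We construct the Hamiltonians, state four lemmas, and then prove Theorem 2.1 with accuracy $3\varepsilon$, which suffices.

Choose functions $q_{i,x}$ with $a_{i,x}\le q_{i,x}\le a_{i,x}+\varepsilon$ as in the definition of a profile, and write $q(\ell)$ for the array of their values. Choose a rational $\gamma\in(0,\frac12]$ for which all the profiles satisfy (3). For $\kappa\ge1$ put

$$\delta=\frac1{|\mathcal X|(1+2/\gamma)},\qquad E=\frac{2\kappa}{\delta}.\tag{5}$$

The letter $C$ denotes constants that do not depend on $\kappa$ or $L$. The unit vectors of $\mathbb Z^d$ are $\mathbf e_1,\dots,\mathbf e_d$.

1\. *Tiles.* A *tile system* is a finite set of tiles together with, for each direction $j$, a list of the pairs that are *compatible* at positions $z,z+\mathbf e_j$. For each $j$, a tile may carry the flags "$j$-lower" and "$j$-upper". In a pair compatible in direction $j$, we require that the first tile is not $j$-upper, that the second is not $j$-lower, and that their flags agree in all other directions.

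A *block* is a box filled with tiles so that adjacent tiles are compatible and the flags mark exactly the faces of the box. In any configuration, distinct blocks are disjoint, because the flags on the coordinate lines through a site determine the block containing it.

LEMMA 3.1. *There is a tile system with the following properties. Each tile records a value of $q$ and is either a core tile or a frame tile, and all flagged tiles are frame tiles. Every block is a cube of side $3\ell$ for some $\ell$. All its tiles record $q(\ell)$, and its core tiles fill exactly the central cube of side $\ell$. Such blocks exist for all large $\ell$.*

We add two decorations. First, each frame tile receives a *type* in $\{0,1\}\times\mathcal X$, and compatible frame tiles must have the same type. The frame of a block is connected, so a block has a single type.

Second, each tile receives an *arrow* $j$, chosen freely among the directions in which it is not upper. A tile that is upper in every direction is called a *top tile* and has no arrow. In a block, the edges $z\to z+\mathbf e_j$ given by the arrows form a spanning tree rooted at the top corner. Let $\mathcal W$ be the set of decorated tiles.

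LEMMA 3.2. *Let $d\ge2$ and $K=2^{3d^2}$. In a cube of $n$ sites the arrows can be chosen so that at least $n!/K^n$ orderings of the sites place every site before the site to which it points.*

2\. *The Hamiltonians.* Put $\Sigma=\{*\}\cup(\{0,1\}\times\mathcal X)$. A basis vector at site $z$ specifies:

- a *label* $\eta_z$, which is either a tile or one of $M$ *blank* symbols;
- the values of two *nodes* $(z,1)$ and $(z,2)$, each in $\Sigma\cup\{\circ\}$;
- a *display*, with value $x$ or $\bar x$ for some $x\in\mathcal X$. Both values are said to have *color* $x$.

Set $\theta=e^{4d+2}$, and choose $M$ so that $p:=\theta|\mathcal W|/M\le1/(8d)$.

The labels assign to each node $v$ a set of *parents* and a set $A(v)\subset\Sigma$ of *permitted signals*. Call $z$ *sound* if it carries a tile and, for each $j$ such that this tile is not $j$-lower, the site $z-\mathbf e_j$ carries a compatible tile.

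- If $z$ is sound, then $A(z,1)=\Sigma$. The parents of $(z,1)$ are the nodes $(z-\mathbf e_j,1)$ for which $\eta_z$ is not $j$-lower and the arrow at $z-\mathbf e_j$ is $j$.
- If $z$ carries a tile with arrow $j$ and $z+\mathbf e_j$ carries a compatible tile, then $A(z,2)=\Sigma$. The only parent of $(z,2)$ is $(z+\mathbf e_j,2)$.
- If $z$ carries a top tile of type $t$, then $A(z,2)=\{*,t\}$. The only parent of $(z,2)$ is $(z,1)$. We call $(z,2)$ a *gate*.
- Every other node has $A(v)=\varnothing$ and no parents.

There are two kinds of *moves*, both reversible. A node $v$ may change between $\circ$ and $\sigma$ if $\sigma\in A(v)$ and all its parents have value $\sigma$. The display at a core tile $z$ may change between $x$ and $\bar x$ if $(z,2)$ has value $*$, and between $\bar\imath$ and $\bar x$ if $(z,2)$ has value $(i,x)$ with $x\ne i$. Labels never change.

Let $T_z$ be the adjacency matrix of the moves at $z$. It acts on $z$ and its neighbors and has at most $b=2|\Sigma|+1$ nonzero entries per row. Put $g=J/b$ and $U_z=-gT_z$, so that $\|U_z\|\le J$. Finally, let

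$$V_z^{(i)}=c_i(\eta_z)+E\,\mathbf 1\{\text{the display at }z\text{ does not have value }i\}.$$

The *cost* $c_i$ of a frame tile of type $(i,x)$ is $\kappa q_{i,x}/(3^d-1)$, where $q$ is the array recorded on the tile. Frame tiles of the types $(1-i,x)$ cost $E$. All other labels cost $0$. Thus, under hypothesis $i$, a block of side $3\ell$ and type $(i,x)$ costs $\kappa q_{i,x}(\ell)\ell^d$.

For a finite set $D$, let $\partial D$ be the set of sites outside $D$ that are adjacent to it. Let $\Pi_D$ project onto the configurations in which $\partial D$ is blank. Let $\Gamma_D$ be the Gibbs state of $\sum_{z\in D}(V_z^{(i)}+U_z)$, evaluated with blanks outside $D$.

LEMMA 3.3. *The Hamiltonian $H^{(i)}$ has a unique KMS state $\omega_i$, which is translation invariant and has exponentially decaying correlations. Connected sets of tiles are almost surely finite. For every label $\lambda$ and every event $F$ determined by finitely many labels other than $\eta_z$,*

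$$\frac{e^{-c_i(\lambda)}}{\theta(M+|\mathcal W|)}\,\omega_i(F)\ \le\ \omega_i(F,\ \eta_z=\lambda)\ \le\ \frac{\theta e^{-c_i(\lambda)}}{M}\,\omega_i(F).\tag{6}$$

*If $X$ acts on $D$ and $Y$ is a local operator acting outside $D\cup\partial D$, then*

$$\omega_i(\Pi_DXY)=\Gamma_D(X)\,\omega_i(\Pi_DY).\tag{7}$$

The state $\Gamma_D$ is block diagonal in the labels. Given the labels $\eta$ on $D$, the nodes and displays are in the state

$$\Gamma_\eta=e^G/\operatorname{Tr}e^G,\qquad G=gT-EN_D.\tag{8}$$

Here $T=\sum_{z\in D}T_z$, and $N_B$ counts the displays in a set $B$ whose value is not $i$. All entries of $\Gamma_\eta$ are nonnegative.

3\. *A change of color certifies a block.* A defect can supply one signal forever, but it cannot supply two different signals in succession. The next lemma rests on this observation.

LEMMA 3.4. *Fix labels on a finite set, with blanks elsewhere, and let $i\in\{0,1\}$ and $x\ne i$. Suppose that a sequence of moves takes the display at $z$ from the value $i$ to a value of color $x$. Then $z$ lies in the core of a block of type $(i,x)$ or, if $x=1-i$, possibly of type $(x,i)$. The gate of this block and all its nodes $(w,1)$ have nonempty sets of permitted signals.*

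PROOF. Let $S(v)$ be the set of values other than $\circ$ that the node $v$ takes during the sequence. If $|S(v)|\ge2$, then each $\sigma\in S(v)$ is involved in a move of $v$. Hence $S(v)\subset A(v)$, and $S(v)\subset S(u)$ for every parent $u$.

The display can leave the value $i$ only under the signal $*$, and it can change color only under a different signal. So $z$ carries a core tile and $|S(z,2)|\ge2$. By induction,

$$S(z,2)\subset A(u)\quad\text{for every ancestor }u\text{ of }(z,2),\tag{9}$$

where a node counts as its own ancestor. In particular, the arrows lead from $z$, through compatible tiles, to a top tile at some site $y$. Call $w$ *checked* if $(w,1)$ is an ancestor of $(y,1)$. By (9), checked sites are sound.

Walk from $y$ in direction $-\mathbf e_j$. As long as the current site is checked and not $j$-lower, the next site carries a compatible tile. That tile is upper in all directions except $j$, so its arrow is $j$ and its site is checked. The walk reaches a $j$-lower tile after finitely many steps, say $n_j$. Put $Q=\prod_j[y_j-n_j,y_j]$.

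We show by induction on $|y-w|_1$ that every $w\in Q$ is checked and has the correct flags for $Q$. This is true for $y$. For $w\ne y$, let $I=\{j:w_j<y_j\}$. For each $j\in I$, the site $w+\mathbf e_j$ is checked and not $j$-lower, so $w$ carries a tile compatible with it. This tile is therefore upper exactly in the directions outside $I$. Its arrow belongs to $I$, and so $w$ is checked. If $I$ contains some $j\ne k$, then $w$ inherits the correct $k$-lower flag from $w+\mathbf e_j$. If $I=\{k\}$, that flag is correct by the definition of $n_k$. Thus $Q$ is a block.

The path of arrows from $z$ to $y$ cannot enter $Q$ through a lower face, since its consecutive tiles are compatible. Hence $z\in Q$. Finally, (9) applied to the gate gives $S(z,2)=\{*,t\}$, where $t$ is the type of $Q$. The signal $t$ exchanges only the two colors that are its entries, so these must be $i$ and $x$. □

PROOF OF THEOREM 2.1. 1. *The measurement.* Read the labels and displays in $\Lambda=\Lambda_L$. Let $m_i$ be the number of frame tiles in $\Lambda$ whose type has first entry $i$. If $m_0\ge\delta L^d$, report $0$. Otherwise, if $m_1\ge\delta L^d$, report $1$. In the remaining case, report a most frequent color.

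Property (a) is trivial for $x=i$, so fix the hypothesis $i$ and an outcome $x\ne i$. Call a block *relevant* if it has one of the types in Lemma 3.4. Call a site *protected* if it is not in the core of a relevant block. A block of side $3\ell$ is *large* if $\ell\ge(1-\gamma)L$, and *small* otherwise. We claim that reporting $x$ implies one of the following events:

- $F_1$: $m_{1-i}\ge\delta L^d$;
- $F_2$: at least $\delta L^d$ protected sites of $\Lambda$ have color $x$;
- $F_3$: a large relevant block meets $\Lambda$.

Suppose that $x$ is reported and $F_1$ fails. Then $m_0+m_1<2\delta L^d$, and at least $L^d/|\mathcal X|$ sites of $\Lambda$ have color $x$.

Consider a small block and a line in direction $\mathbf e_1$ that contains $k\ge1$ of its core sites inside $\Lambda$. If the segment of this line in $\Lambda$ lies within the block, it contains $L-k\ge\gamma L\ge\gamma k$ frame sites. Otherwise it crosses the frame and contains at least $\ell\ge k$ frame sites. Since blocks are disjoint, the cores of small blocks cover at most $(m_0+m_1)/\gamma<2\delta L^d/\gamma$ sites of $\Lambda$. By (5), $F_2$ or $F_3$ must occur.

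2\. *The probabilities of these events.* Iterating (6) and summing over tiles gives, for every finite set $B$ and every $c\ge0$,

$$\omega_i(B\text{ is filled with tiles of total cost at least }c)\le p^{|B|}e^{-c}.\tag{10}$$

Hence $\omega_i(F_1)\le2^{L^d}e^{-E\delta L^d}\le e^{-\kappa L^d}$.

A relevant block of side $3\ell$ costs at least $\kappa a_{i,x}(\ell)\ell^d$, since $q_{i,x}\ge a_{i,x}$ and $E\ge\kappa$. By (3) and (10), for large $L$,

$$\omega_i(F_3)\le e^{-\kappa(a_{i,x}(L)-\varepsilon)L^d}\sum_{\ell\ge L/2}(L+3\ell)^dp^{(3\ell)^d}\le e^{-\kappa(a_{i,x}(L)-\varepsilon)L^d}.$$

For $F_2$, let $D$ consist of $\Lambda$ and all sites joined to it by paths of tiles. This set is almost surely finite, has a blank boundary, and contains every block that meets $\Lambda$. Condition on $D$ and its labels $\eta$. By (7), the conditional state is (8).

Fix a set $B\subset\Lambda$ of protected sites. Let $P$ project onto the configurations that can be reached by moves from a configuration in which all of $B$ has color $x$. Then $P$ commutes with $G$ and $N_B$, and Lemma 3.4 gives $N_BP=|B|P$. Therefore

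$$\operatorname{Tr}[Pe^G]=e^{-E|B|}\operatorname{Tr}[Pe^{G+EN_B}]\le e^{-E|B|}\operatorname{Tr}e^{G+EN_B}.$$

Let $G'$ be $G+EN_B$ with the display moves in $B$ deleted. The deleted part has norm at most $|B|$, and $G'$ acts trivially on the displays in $B$. It follows that

$$\operatorname{Tr}e^{G+EN_B}\le e^{|B|}\operatorname{Tr}e^{G'},\qquad\operatorname{Tr}e^G\ge e^{-|B|}\operatorname{Tr}e^{G'-EN_B}\ge(2e|\mathcal X|)^{-|B|}\operatorname{Tr}e^{G'}.$$

So all of $B$ has color $x$ with conditional probability at most $(2|\mathcal X|e^{2-E})^{|B|}$. A union bound over $B$ gives $\omega_i(F_2)\le C^{L^d}e^{-2\kappa L^d}$, which is at most $e^{-\kappa L^d}$ for large $\kappa$. Adding the three bounds proves (a) with accuracy $2\varepsilon$.

3\. *A configuration that both hypotheses can produce.* Fix $x\in\mathcal X$. Let $Q$ be the cube of side $3L$ with central cube $\Lambda$, and let $n=|Q|$. Fill $Q$ with a block whose arrows are those of Lemma 3.2. Under hypothesis $i$, give the block type $(i,x)$, and make all other choices independently of $i$. The labels on $\Lambda$ are then the same for both hypotheses.

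Let $w_i$ be the $\omega_i$-probability that $Q$ carries these labels $\eta$ and that $\partial Q$ is blank. Let $\sigma_i$ be the restriction of $|\eta\rangle\langle\eta|\otimes\Gamma_\eta$ to $\Lambda$. For $X\ge0$ acting on $\Lambda$, we have $\omega_i(X)\ge\omega_i(\Pi_QX)$. Thus (6) and (7) imply

$$\rho_{i,L}\ge w_i\sigma_i,\qquad w_i\ge C^{-n}e^{-\kappa(a_{i,x}(L)+\varepsilon)L^d}.\tag{11}$$

Let $\phi$ be the configuration with all nodes equal to $\circ$, all core displays equal to $\bar x$, and all frame displays equal to $i$. Starting from $\phi$, perform eight stages:

1. Set all nodes $(z,1)$ to $(i,x)$, from the leaves to the root.
2. Set all nodes $(z,2)$ to $(i,x)$, from the root to the leaves.
3. Change the core displays from $\bar x$ to $\bar\imath$. This stage is empty if $x=i$.
4. Undo stage 2.
5. Undo stage 1.
6. Repeat stage 1 with the signal $*$.
7. Repeat stage 2 with the signal $*$.
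8. Change the core displays from $\bar\imath$ to $i$.

The final configuration $\psi$ has $N_Q=0$. Each stage consists of some number $m\le n$ of moves. They can be made in at least $m!/K^n$ orders, by Lemma 3.2 for the nodes and trivially for the displays.

Put $u=1/(16E)$. Entry by entry, $e^{uG}\ge e^{-uEn}e^{ugT}$. Keeping only the term of order $m$ in the exponential series, we find that the entry of $e^{uG}$ between the two ends of any stage is at least $e^{-n/16}(ug/K)^n$. Also $\langle\psi|e^{(1-16u)G}|\psi\rangle\ge1$ by Jensen's inequality, since $\langle\psi|G|\psi\rangle=0$. Going from $\phi$ to $\psi$, waiting there, and returning gives

$$\langle\phi|e^G|\phi\rangle\ge e^{-n}\Big(\frac{g}{16EK}\Big)^{16n}.$$

Moreover $\operatorname{Tr}e^G\le C^n$, because $G\le Jn$. Let $\phi_\Lambda$ be the restriction of $(\eta,\phi)$ to $\Lambda$. It does not depend on $i$, and $\langle\phi_\Lambda|\sigma_i|\phi_\Lambda\rangle\ge(CE)^{-16n}$. Both $\sigma_0$ and $\sigma_1$ have nonnegative entries, so

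$$\operatorname{Tr}[\sigma_0\sigma_1]\ge(CE)^{-32n}.\tag{12}$$

4\. *Conclusion.* By (1), every test satisfies $\operatorname{Tr}[\sigma_0r]\ge\frac14\operatorname{Tr}[\sigma_0\sigma_1]$ or $\operatorname{Tr}[\sigma_1(\mathbf 1-r)]\ge\frac14\operatorname{Tr}[\sigma_0\sigma_1]$. We have $n=3^dL^d$ and $\log(CE)=o(\kappa)$. Hence (11) and (12) prove (b) with accuracy $2\varepsilon$ for large $\kappa$.

For $0<s<1$, operator monotonicity of fractional powers and $\sigma_i\le\mathbf 1$ give

$$\hat A_L(s)\ge w_0^{1-s}w_1^s\operatorname{Tr}[\sigma_0^{1-s}\sigma_1^s]\ge w_0^{1-s}w_1^s\operatorname{Tr}[\sigma_0\sigma_1].$$

This holds for each $x$. In the other direction, $\operatorname{Tr}[\rho_0^{1-s}\rho_1^s]$ cannot decrease under a measurement [18], so

$$\hat A_L(s)\le\sum_x\operatorname{Tr}[\rho_{0,L}M_x]^{1-s}\operatorname{Tr}[\rho_{1,L}M_x]^s.$$

With (11), (12) and (a), these inequalities prove (c) with accuracy $3\varepsilon$. At $s=0,1$ both terms in (c) vanish, because the states are faithful by (6) and (7). □

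PROOF OF THEOREM 2.2. We modify the construction so that $\Lambda_L$ itself is the only block that can work.

Omit the division into thirds from the proof of Lemma 3.1, so that blocks are cubes of side $\ell$ recording $q(\ell)$. Treat every tile as a core tile. In place of a type, let every tile carry an element $x\in\mathcal X$, constant on blocks. Under hypothesis $i$, such a tile costs $\kappa q_{i,x}$, and a gate permits the signals $*$ and $(i,x)$. Take $E=2\kappa|\mathcal X|$.

We must specify the sets to which the terms are assigned. Two families of moves are given by one-site operators. Let $W_z^-$ describe the moves of $(z,1)$ at a tile that is lower in all directions, and let $W_z^+$ describe the moves of a gate at $z$. For each $I\subset\{1,\dots,d\}$, assign the term $-g(-1)^{|I|}W_z^\pm$ to the set $\{z\}\cup\{z\pm\mathbf e_j:j\in I\}$. In $H_{\Lambda_L}$ these terms add up to

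$$-g\sum_{z\in\Lambda_L}W_z^\pm\prod_{j=1}^d\big(1-\mathbf 1\{z\pm\mathbf e_j\in\Lambda_L\}\big).$$

So $W^-$ acts only at the bottom corner of $\Lambda_L$, and $W^+$ only at the top corner.

Split the rest of $-gT_z$ according to the tile at $z$. Assign each part to the set consisting of $z$, the sites $z-\mathbf e_j$ for which the tile is not $j$-lower, and the site to which its arrow points, if any. Assign $V_z^{(i)}$ to $\{z\}$. These interactions are translation invariant and of finite range.

The Hamiltonian $H_{\Lambda_L}$ has the same form as before, except that some moves are absent. We regard a node whose moves are absent as having $A(v)=\varnothing$. The proofs of (6), of Lemma 3.4 and of the bound for protected sites are unchanged, and (8) is immediate.

By the last assertion of Lemma 3.4, a display can pass from the value $i$ to a color $x\ne i$ only in a block with element $x$ that shares both extreme corners with $\Lambda_L$. This block is $\Lambda_L$. By (10), it is present with probability at most $e^{-\kappa a_{i,x}(L)L^d}$. Otherwise all sites are protected. Reporting a most frequent color therefore gives (a), without use of (3).

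When $\Lambda_L$ is a block, no move is absent. Steps 3 and 4 above, with $Q=\Lambda_L$, then give (b) and (c). □

PROOF OF COROLLARY 2.3. Take $\mathcal X=\{0,1\}$, $a_{0,1}=a$ and $a_{1,0}=a'$, with $a,a'>0$. For large $L$, properties (a)–(c) give

$$\Big|\frac{e_L}\kappa-\min(a,a')\Big|\le2\varepsilon,\qquad\Big|\frac{\xi_L}\kappa-\frac{aa'}{a+a'}\Big|\le\varepsilon.\tag{13}$$

For (i), we may assume $t>1$. Take $a=1$, $a'=t-1$ and a sufficiently small accuracy.

For (ii), take $a=a'=\alpha+(1-\alpha)\sin^2(\log\log(L+2))$, with $\alpha>0$ small and $\varepsilon$ much smaller. This profile is slowly varying and bounded away from zero, hence regular.

For (iii), choose an integer $N\ge2/\varepsilon$. Use constant profiles, with the pairs $(a_{0,x},a_{1,x})$ equal to $(0,1)$, $(1,0)$ and $(j/N,f(j/N))$ for $0\le j\le N$. Apply Theorem 2.1 with accuracy $\varepsilon/2$. The upper bound on $\beta_L(u)$ follows from (b), applied to the largest $j$ with $j/N<u-\varepsilon/2$. For the lower bound, use the measurement in (a) and reject hypothesis $0$ when $a_{0,x}\ge u+\varepsilon$. Every other outcome has $a_{1,x}\ge f(u+\varepsilon)$.

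For (iv), fix positive rationals $\alpha,\varepsilon$ with $R^2(\alpha+2\varepsilon)<1-2\varepsilon$. Given a Turing machine, let $a(L)=a'(L)$ equal $1$ if it halts within $\log_2L$ steps, and $\alpha$ otherwise. This profile is eventually constant, so $\gamma=\varepsilon/d$ works for every machine. The tile system is computable from the machine. The conditions on $\kappa$ in the proof involve only constants computable from the tile system, so we can compute a suitable integer $\kappa$. With $J=1$, the Hamiltonians are rational. By (13), an approximation of $\liminf e_L$ within a factor $R$ would decide whether the machine halts. □

## APPENDIX

We prove the three auxiliary lemmas of Section 3.

PROOF OF LEMMA 3.1. We use the standard simulation of computations by tilings [19]. It suffices to describe finitely many tracks of symbols subject to rules on windows of bounded size. Indeed, a tile can record the window around its site, with a special symbol for positions outside the box. Compatibility then means that adjacent windows agree on their overlap.

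For each direction $j$, one track holds a digit in $\{0,1,2\}$ that is constant in the other directions. It is $0$ on the lower face and $2$ on the upper face, and it increases by $0$ or $1$ at each step in direction $j$. Each side is thereby divided into three nonempty intervals. Core tiles are those whose digits all equal $1$.

For any two of these intervals $I,I'$ on different axes, a further track marks sites of $I\times I'$ and is constant in the remaining directions. The lowest corner of $I\times I'$ must be marked. If $(u,u')$ is marked and is not the highest corner, then $(u+1,u'+1)$ must lie in $I\times I'$ and be marked. This is possible exactly when $|I|=|I'|$. Since $d\ge2$, all the intervals have a common length $\ell$.

Two more tracks use the $\ell\times\ell$ square formed by the first intervals of the first two axes, and are constant in the remaining directions. The first is a binary counter with recorded carries. Its top row holds $1$, and each row holds one more than the row above, so that the bottom row holds $\ell$. The second is the space-time diagram of a one-tape machine computing $q$, started from that bottom row. The machine must halt within the square, and its output must agree with a last track that is constant on the box. Its running time is polynomial in $\log\ell$, so these rules can be met for all large $\ell$. □

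PROOF OF LEMMA 3.2. Let $h(u)$ be the number of sites whose path to the root passes through $u$, including $u$ itself. By the hook formula for trees ([12], Section 5.1.4, Exercise 20), the number of orderings is $n!/\prod_uh(u)$.

Use coordinates $u\in\{0,\dots,m-1\}^d$ measured downward from the top corner, where $n=m^d$. Let $\nu(k)$ be the exponent of $2$ in $k$, with $\nu(0)=\infty$. At $u\ne0$, let the arrow decrease a coordinate for which $\nu(u_j)$ is smallest.

Since $d\ge2$, the quantity $R(u)=\max_j\nu(u_j)$ does not decrease along arrows. If $R(u)<\infty$, no coordinate on a path leading to $u$ is divisible by $2^{R(u)+1}$. Hence $h(u)\le2^{d(R(u)+1)}$. There are at most $dm^{d-1}$ other sites, and for them $h(u)\le m^d$. Using $R(u)\le\sum_j\nu(u_j)$ and $\sum_{k=1}^{m-1}\nu(k)\le m$, we obtain

$$\sum_u\log_2h(u)\le d(d+1)m^d+d^2m^{d-1}\log_2m\le3d^2n.\qquad\square$$

PROOF OF LEMMA 3.3. Let $\omega$ be any KMS state of $H=H^{(i)}$. We identify events concerning labels with their projections. These commute with every term of $H$.

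1\. *Changing one label.* For local $X$, the energy–entropy inequality ([3], Theorem 5.3.15) states that

$$\omega(X^*[H,X])\ge\omega(X^*X)\log\frac{\omega(X^*X)}{\omega(XX^*)}.$$

Take $X=F\,|\lambda'\rangle\langle\lambda|_z$. The one-site terms contribute $(c_i(\lambda')-c_i(\lambda))\,\omega(X^*X)$ to the left side. At most $2d+1$ of the terms $U_y$ fail to commute with $X$. Each $X^*[U_y,X]$ has norm at most $2$ and is supported on the projection $X^*X$. Therefore

$$e^{c_i(\lambda)}\omega(F,\ \eta_z=\lambda)\le\theta\,e^{c_i(\lambda')}\omega(F,\ \eta_z=\lambda').$$

Summing over blank $\lambda'$ gives the upper bound in (6). Summing over all $\lambda$, and using $c_i\ge0$, gives the lower bound.

2\. *A blank boundary decouples.* Let $H_D'$ be the Hamiltonian defining $\Gamma_D$. A blank site has no moves, and moves at neighboring sites depend only on the fact that it is blank. For $X$ acting on $D$, the time evolution of $\Pi_DX$ is therefore $\Pi_De^{itH_D'}Xe^{-itH_D'}$, which is entire in $t$.

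By the KMS condition, the functional $f(X)=\omega(\Pi_DXY)$ satisfies $f(X'e^{-H_D'}Xe^{H_D'})=f(XX')$ for all $X,X'$ acting on $D$. On a full matrix algebra, such a functional is a multiple of the Gibbs state. This proves (7).

3\. *Uniqueness and decay of correlations.* Let $\omega'$ be a second KMS state, and work with $\omega\otimes\omega'$. Call a site *open* if it carries a tile in at least one of the two copies. By (6), any $k$ given sites are all open with probability at most $(2p)^k\le(4d)^{-k}$.

For a finite set $\Lambda$, let $\mathbf D$ consist of $\Lambda$ and the sites joined to it by open paths. For $m\ge2$, let $F_m$ be the event that $\mathbf D$ stays within graph distance $m-2$ of $\Lambda$. Counting self-avoiding paths shows that $F_m$ fails with probability at most $|\Lambda|2^{1-m}$. In particular, connected sets of tiles are almost surely finite.

Let $X$ act on $\Lambda$, and let the local operator $Y$ act at distance at least $m$ from $\Lambda$. Put $Z=(X\otimes\mathbf 1-\mathbf 1\otimes X)(Y\otimes\mathbf 1)$. The event $F_m$ is a finite disjoint union of events $\{\mathbf D=D\}$. Each of these is $\Pi_D\otimes\Pi_D$ times a projection on $D\setminus\Lambda$ that is symmetric in the two copies. By (7) and the symmetry of $\Gamma_D\otimes\Gamma_D$, we get $(\omega\otimes\omega')(F_mZ)=0$. The Cauchy–Schwarz inequality now yields

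$$|\omega(XY)-\omega'(X)\omega(Y)|=|(\omega\otimes\omega')((\mathbf 1-F_m)Z)|\le2\|X\|\,\|Y\|\,(|\Lambda|2^{1-m})^{1/2}.$$

Taking $Y=\mathbf 1$ and letting $m\to\infty$ shows that $\omega=\omega'$. Translation invariance follows from uniqueness, and the same inequality gives the exponential decay of correlations. □
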